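\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The largest upper tails of integrated Brownian motions under lattice and rearrangement invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Yang bounded the upper tail of the $L^p$ norm of $m$-times integrated Brownian motion on $[0,1]$ by $\exp\{-r^2/(2\sigma^2)+O(r^{2/(2m+3)})\}$. We determine how far the correction term can be improved in two classes of norms that contain the $L^p$ norms. Over all lattice norms their exponent is optimal. Over all rearrangement invariant norms the optimal exponent is $2/(2m+5)$. In each class we identify the best asymptotic constant and a norm that attains it. Both exponents occur for norms arbitrarily close to any given $L^p$ norm. The best constant is evaluated in closed form for lattice norms when $m\le1$, and for rearrangement invariant norms when $m=0$. For this purpose we compute all intrinsic volumes of the convex body associated with periodic integrated Brownian motion.
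\end{abstract}

\noindent\textit{Keywords and phrases}: Integrated Brownian motion, upper tail probability, rearrangement invariant norm, intrinsic volume, Wills functional

\noindent\textit{AMS subject classifications}: 60F10, 60G15, 52A22

\section{Introduction}

Let $X_0=W$ be a standard Brownian motion on $[0,1]$, and let $X_m(t)=\int_0^tX_{m-1}(s)ds$ for integers $m\ge1$. Write $\xi(f)=\int_0^1f\,dW$ for $f\in L^2[0,1]$. For a finite signed measure $\mu$ on $[0,1]$ and $m\ge0$,
\begin{equation}\label{J}
X_m(\mu):=\int X_m\,d\mu=\xi(J_m\mu),\qquad J_m\mu(s)=\frac1{m!}\int_{(s,1]}(t-s)^m\mu(dt).
\end{equation}
We usually write $J$ for $J_m$, and we identify a function $g$ with the measure $g(t)dt$.

A norm on $C[0,1]$ is a \emph{lattice norm} if $|x|\le|y|$ implies $\|x\|\le\|y\|$. Such a norm satisfies $\|x\|\le\|1\|\cdot\|x\|_\infty$, so its dual unit ball $B^*$ consists of measures. We call a norm \emph{rearrangement invariant} if
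\begin{equation}\label{G}
\|x\|=\sup_{g\in\mathcal G}\int_0^1|x(t)|g(t)dt,
\end{equation}
where $\mathcal G$ is a family of nonnegative integrable functions that contains every function equimeasurable with one of its members. By the Lorentz--Luxemburg theorem, every rearrangement invariant Banach function norm has this form; see \cite{BS}. Examples are the $L^p$, Orlicz and Lorentz norms. For a lattice norm we define $\sigma$ and the correction term $R$ by
\begin{equation}\label{R}
\sigma=\sup_{\mu\in B^*}\|J\mu\|_2,\qquad \PP\{\|X_m\|>r\}=\exp\Big\{-\frac{r^2}{2\sigma^2}+R(r)\Big\}.
\end{equation}

Borell's inequality gives $R(r)\le Cr$ for large $r$. Gao and Yang \cite[Theorem 1.2]{GY} improved this to
\begin{equation}\label{GY}
R(r)\le Cr^{\frac2{2m+3}}
\end{equation}
for the $L^p$ norms, using the small ball probabilities of Chen and Li \cite{CL}. By \cite[Theorem 1.3]{GY}, the same bound holds for every lattice norm. Our first result shows that the exponent cannot be lowered in this class, and it gives the best constant. Throughout, $\kappa_m\in(0,\infty)$ is the constant defined in Lemma \ref{growth}; it depends only on $m$.

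\begin{theorem}\label{lattice}
Let $m\ge0$ be an integer.

(I). For every lattice norm,
\begin{equation}\label{latbound}
\limsup_{r\to\infty}r^{-\frac2{2m+3}}R(r)\le\kappa_m\Big(\frac{\|1\|}{\sigma^2}\Big)^{\frac2{2m+3}}.
\end{equation}

(II). The limit exists, and equality holds in (\ref{latbound}), for the lattice norm
$$\|x\|_{\rm lat}=\sup\Big\{\int|x|d\mu:\ \mu\ge0,\ \mu[0,1]\le1,\ \|J\mu\|_2\le\|J1\|_2\Big\}.$$
This norm satisfies $\|x\|_1\le\|x\|_{\rm lat}\le\|x\|_\infty$ and has $\sigma^{-2}=((m+1)!)^2(2m+3)$.
\end{theorem}

Every rearrangement invariant norm lies between multiples of $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Its small ball exponent is therefore the same as that of $\|\cdot\|_{\rm lat}$. Nevertheless, its correction term is always of smaller order. Let $g^\uparrow$ be the nondecreasing rearrangement of $g$, and put
$$\Theta_m=\sup\Big\{\int_0^1g'(t)^{\frac2{2m+5}}dt:\ g\ge0\text{ is nondecreasing and Lipschitz},\ \|J_mg\|_2\le1\Big\}.$$

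\begin{theorem}\label{ri}
Let $m\ge0$ be an integer. Then $0<\Theta_m<\infty$, and the following hold.

(I). For every rearrangement invariant norm,
\begin{equation}\label{ribound}
\limsup_{r\to\infty}r^{-\frac2{2m+5}}R(r)\le\kappa_{m+1}\Theta_m\,\sigma^{-\frac2{2m+5}}.
\end{equation}

(II). The limit exists, and equality holds in (\ref{ribound}), for the rearrangement invariant norm
$$\|x\|_{\rm ri}=\sup\Big\{\int_0^1|x|g\,dt:\ g\ge0,\ \|Jg^\uparrow\|_2\le1\Big\},$$
which has $\sigma=1$.
\end{theorem}

The definition of $\|\cdot\|_{\rm ri}$ is modelled on the optimal target norms for Sobolev embeddings; see \cite{EKP}. Part (I) improves (\ref{GY}) for every $L^p$ norm. We do not claim that it is sharp for the $L^p$ norms themselves. Indeed, $R(r)=-\log r+O(1)$ when $p=2$ or $p=\infty$ by \cite{GY}, and when $m=0$ by \cite{Fa}. However, an arbitrarily small change of the norm produces either of the two extreme orders.

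\begin{corollary}\label{Lp}
Let $m\ge0$, $1\le p\le\infty$ and $\varepsilon>0$. There are a lattice norm with $R(r)\asymp r^{2/(2m+3)}$ and a rearrangement invariant norm with $R(r)\asymp r^{2/(2m+5)}$ as $r\to\infty$, both of which satisfy $\|x\|_p\le\|x\|\le(1+\varepsilon)\|x\|_p$ and have the same $\sigma$ as $\|\cdot\|_p$.
\end{corollary}

Corrections of power order are known for Gaussian vectors with independent coordinates in $l^p$, $p<2$; see Lifshits \cite{Li}. Our proofs use the Wills functional, which was brought to Gaussian processes by Tsirelson \cite{Ts} and Vitale \cite{Vi}. Mourtada \cite{M1,M2} characterized its logarithm up to universal factors and related it to small ball probabilities. Dospolova, Germanskov and Zaporozhets \cite{DGZ} related its order of growth to metric entropy. These results give orders of magnitude for a given index set, but not exact constants. Moreover, the Wills functional of the whole dual ball only leads to the exponent in (\ref{GY}). The smaller exponent in Theorem \ref{ri} comes from a stability estimate, Lemma \ref{rearr}, which shows that only the monotone part of the dual ball matters.

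To evaluate the constants we need the intrinsic volumes $V_k$. For a convex subset of a Hilbert space, they are defined as suprema over finite-dimensional convex subsets. Gao and Vitale \cite{GV} proved that the closed convex hull of $\{1_{[0,t]}:0\le t\le1\}$ in $L^2[0,1]$ has
\begin{equation}\label{GV}
V_k=\frac{\omega_k}{k!},\qquad\text{where }\omega_k=\frac{\pi^{k/2}}{\Gamma(k/2+1)}.
\end{equation}
Further examples are given in \cite{KZ}. Our last theorem is an analogue of (\ref{GV}) after one integration. Let $B(t)=W(t)-tW(1)$. The \emph{periodic integrated Brownian motion} is
$$Y(t)=\int_0^tB(s)ds-t\int_0^1B(s)ds=\xi(b_t),\qquad b_t(s)=(t-s)_+-t(1-s)+\frac{t(1-t)}2.$$

\begin{theorem}\label{volumes}
Let $\mathcal P$ be the closed convex hull of $\{b_t:0\le t\le1\}$ in $L^2[0,1]$. For every integer $n\ge1$,
$$V_{n-1}(\mathcal P)=\frac{\pi^{n/2}\,(5^n-(-1)^n)}{12^n\,n!\,\Gamma(3n/2)}.$$
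\end{theorem}

Tsirelson's formula \cite{Ts} states that, for independent copies $Y_1,\dots,Y_k$ of $Y$,
\begin{equation}\label{Tsi}
V_k(\mathcal P)=\frac{(2\pi)^{k/2}}{k!\,\omega_k}\,\EE\,{\rm Vol}_k\,{\rm conv}\{(Y_1(t),\dots,Y_k(t)):0\le t\le1\}.
\end{equation}
The same formula holds for a polytope and the Gaussian vector indexed by its vertices. Thus Theorem \ref{volumes} gives the expected volume of the convex hull in every dimension; in the plane it is $\pi/540$. The case $k=1$ concerns $\max Y$, whose law was derived in \cite{BGMR}. For the nonperiodic process, the mean perimeter and area in the plane were computed in \cite{RMR}.

\begin{corollary}\label{constants}
We have $\kappa_0=\frac32$, $\kappa_1=\frac52\big(\frac{25}{972}\big)^{1/5}$ and
$$\kappa_1\Theta_0=\frac52\Big(\frac{5\,\Gamma(1/4)^4}{288\pi}\Big)^{2/5}=2.454\ldots$$
In particular, for every rearrangement invariant norm, as $r\to\infty$,
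$$\PP\{\|W\|>\sigma r\}\le\exp\Big\{-\frac{r^2}2+\Big(\frac52+o(1)\Big)\Big(\frac{5\,\Gamma(1/4)^4}{288\pi}\,r\Big)^{2/5}\Big\},$$
and equality holds for $\|\cdot\|_{\rm ri}$.
\end{corollary}

We do not have a closed form for $\kappa_m$ when $m\ge2$.

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Since $C[0,1]$ is separable, all suprema over measures can be restricted to countable sets. The number $\sigma$ is the norm of the adjoint of $J$, so it can be computed on any norming set. Since $|J\mu|\le J|\mu|$, a norm of the form $\sup_{\mu\in\mathcal G}\int|x|d\mu$, with $\mu\ge0$, has $\sigma=\sup_{\mu\in\mathcal G}\|J\mu\|_2$. This gives the values of $\sigma$ stated above.

\subsection{Proof of Theorem \ref{lattice}}

For a nonempty set $T\subset L^2[0,1]$ put
$$F(T)=\log\EE\exp\sup_{f\in T}\big(\xi(f)-\tfrac12\|f\|_2^2\big),\qquad w(T)=\EE\sup_{f\in T}\xi(f).$$
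Both are understood as suprema over finite subsets of $T$. Up to normalization, $e^F$ is the Wills functional. If $T$ lies in a $d$-dimensional subspace, completing the square gives
\begin{equation}\label{dist}
e^{F(T)}=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-{\rm dist}(x,T)^2/2}dx.
\end{equation}
We use the following facts; see \cite{Ts,Vi,M1} for background.
\begin{itemize}
\item[(F1)] $F$ is nonnegative and monotone. It is unchanged by closure, translations and linear isometries. It is additive over orthogonal sums, and $e^F$ is subadditive over unions. Also $F(\{f,-f\})=\log(2\Phi(\|f\|_2))$, where $\Phi$ is the standard normal distribution function.
\item[(F2)] If $P$ is an orthogonal projection, then $F(PT)\le F(T)$. If $\dim\ker P=d$ and $T$ lies in the ball of radius $u$, then $F(T)\le F(PT)+d\log(1+u)$.
\item[(F3)] $F(T)\le w(T)$. If $T$ is convex, then $e^{F(rT)}=\sum_{k\ge0}(r/\sqrt{2\pi})^kV_k(T)$.
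\item[(F4)] If $T$ is convex, then $r\mapsto F(rT)$ is nondecreasing and concave on $[0,\infty)$.
\item[(F5)] If $a,b>1$ and $a^{-2}+b^{-2}=1$, then $F(T+T')\le F(aT)+b\,w(T')$.
\end{itemize}
Here (F1) follows from (\ref{dist}), and (F3) is in \cite{Ts,Vi}. The first part of (F2) is the conditional Jensen inequality. The second part follows from $T\subset PT\oplus[-u,u]^d$. For (F4), monotonicity follows from (F3). Concavity follows by applying Pr\'ekopa's theorem to (\ref{dist}), since ${\rm dist}(x,rT)^2$ is convex in $(x,r)$, and then passing to the limit over polytopes. For (F5), the map $(f,f')\mapsto f/a+f'/b$ is an orthogonal projection followed by an isometry, and it takes $aT\oplus bT'$ onto $T+T'$.

Put $\gamma_m=2/(2m+3)$ and $\mathcal K_m=\{J_m\mu:\mu\ge0,\ \mu[0,1]\le1\}$. For $N\ge1$ let $I_i=((i-1)/N,i/N]$. Let $P_N$ be the orthogonal projection whose kernel consists of the functions that are polynomials of degree at most $m$ on each $I_i$. Define
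$$\psi_m(r)=F(rP_1\mathcal K_m).$$
This is finite, because $w(\mathcal K_m)\le\EE\|X_m\|_\infty$. On $I_i$, the function $J\mu$ differs from $J(\mu|_{I_i})$ by a polynomial of degree at most $m$. Rescaling each $I_i$ to $(0,1]$ and using (F1), we obtain
\begin{equation}\label{split}
F\big(P_N\{J\mu:\mu\ge0,\ \mu(I_i)\le M_i\text{ for all }i\}\big)=\sum_{i=1}^N\psi_m(M_iN^{-m-1/2}).
\end{equation}
The projected set is the same if we require $\mu(I_i)=M_i$, because $P_NJ\delta_{i/N}=0$.

\begin{lemma}\label{growth}
The limit $\kappa_m=\lim_{r\to\infty}r^{-\gamma_m}\psi_m(r)$ exists in $(0,\infty)$. Moreover, $\psi_m(r)\le\kappa_mr^{\gamma_m}$ for all $r\ge0$, and $F(r\mathcal K_m)\sim\kappa_mr^{\gamma_m}$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_m$ and $\psi=\psi_m$. By (F2) and (\ref{split}) with $M_i=r/N$, we have $\psi(r)\ge N\psi(rN^{-1/\gamma})$. Since $\psi$ is nondecreasing, $r^{-\gamma}\psi(r)$ converges to its supremum over $r>0$. The supremum is positive, because $P_1\mathcal K_m$ has more than one point.

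To see that it is finite, take $N=2$. A measure $\mu\ge0$ of mass at most $r$ satisfies $\mu(I_1)\le j+1$ and $\mu(I_2)\le r-j$ for some integer $0\le j\le r$. By (F1), (F2), (\ref{split}) and concavity,
$$\psi(r)\le2\psi\big(2^{-1/\gamma}(r+1)\big)+C\log(2+r)\le2\psi(2^{-1/\gamma}r)+C\log(2+r).$$
The sequence $2^{-j}\psi(2^{j/\gamma})$ therefore has increments at most $Cj2^{-j}$, so it is bounded. The last assertion follows from (F2).
\end{proof}

The next two lemmas pass from $F$ to tail probabilities. The first is a logarithmic form of the relation between tails and Laplace transforms in \cite{Li}.

\begin{lemma}\label{lower}
For a lattice norm, suppose that $T_1=\{J\mu/\sigma:\mu\in B^*,\ \|J\mu\|_2=\sigma\}$ is nonempty. Then for $0<\gamma<1$,
$$\liminf_{r\to\infty}r^{-\gamma}R(\sigma r)\ge\liminf_{\lambda\to\infty}\lambda^{-\gamma}F(\lambda T_1).$$
\end{lemma}
\begin{proof}
Let $\zeta=\|X_m\|/\sigma$, and define $d=d(r)\ge0$ by $\PP\{\zeta\le r\}=\Phi(r-d)$. The Gaussian isoperimetric inequality gives $\PP\{\zeta\le s\}\ge\Phi(s-d)$ for $s\ge r$. Hence $d(r)$ is nonincreasing, and
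$$\EE[e^{\lambda\zeta};\zeta>r]\le e^{\lambda^2/2+\lambda d}\qquad(\lambda>0).$$
Gaussian concentration gives $\EE e^{r\zeta}\le e^{r\EE\zeta+r^2/2}$. For $\lambda=r+\sqrt{2r\EE\zeta+2}$ it follows that
$$\EE[e^{\lambda\zeta};\zeta\le r]\le e^{(\lambda-r)r}\EE e^{r\zeta}\le e^{\lambda^2/2-1}.$$
On the other hand, $\EE e^{\lambda\zeta}\ge e^{\lambda^2/2+F(\lambda T_1)}$ and $F\ge0$. Thus $\lambda d\ge F(\lambda T_1)-1$. The result follows because $\lambda\sim r$ and $R(\sigma r)=rd+O(\log r)$.
\end{proof}

\begin{lemma}\label{upper}
Let $\mathcal M$ be a set of signed measures, bounded in total variation, with $\|J\mu\|_2\le1$ for $\mu\in\mathcal M$. Suppose that each $\mu\in\mathcal M$ is assigned a sign $\pm$ and a measure $\bar\mu$ with $J\bar\mu\in T$. Suppose also that for every $0<\theta<1/2$ there is an integrable random variable $L$ such that
\begin{equation}\label{stab}
|X_m(\pm\mu-\bar\mu)|\le L\,(1-\|J\mu\|_2^2)^\theta\quad\text{for all }\mu\in\mathcal M.
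\end{equation}
Then for every $a>1$ and $\varepsilon>0$, as $r\to\infty$,
$$\log\PP\Big\{\sup_{\mu\in\mathcal M}X_m(\mu)>r\Big\}\le-\frac{r^2}2+F(arT)+O(r^\varepsilon).$$
\end{lemma}
\begin{proof}
For integers $j\ge0$ let $\mathcal M_j=\{\mu\in\mathcal M:j\le r^2(1-\|J\mu\|_2^2)<j+1\}$. If $\mu\in\mathcal M_j$ and $X_m(\mu)>r$, then
$$rX_m(\mu)-\tfrac12r^2\|J\mu\|_2^2>\tfrac12(r^2+j).$$
By Markov's inequality, the probability is at most $\sum_j\exp\{-(r^2+j)/2+F(rJ\mathcal M_j)\}$, summed over nonempty $\mathcal M_j$.

By (\ref{stab}), $J\mathcal M_j$ is contained in the union of $T+E_j$ and $-(T+E_j)$, for a set $E_j$ with $w(E_j)\le C((j+1)/r^2)^\theta$. So (F5) and Young's inequality give, for $r\ge1$,
\begin{align*}
F(rJ\mathcal M_j)&\le\log2+F(arT)+Cr^{1-2\theta}(j+1)^\theta\\
&\le F(arT)+\frac j4+Cr^{\frac{1-2\theta}{1-\theta}}.
\end{align*}
Sum over $j$, and take $\theta$ close to $1/2$.
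\end{proof}

Let $K_m$ be the covariance function of $X_m$. For $0\le u\le s\le t$ with $s>0$, we have $t-u\ge(t/s)(s-u)$. Since $K_m(s,t)=(m!)^{-2}\int_0^s(s-u)^m(t-u)^mdu$, this gives
\begin{equation}\label{kernel}
c\,(st)^{m+1}\le K_m(s,t)\le\min\{s,t\}^{m+1}.
\end{equation}
For $\theta<1/2$ let $[W]_\theta$ be the $\theta$-H\"older constant of $W$ on $[0,1]$. It is integrable.

\begin{lemma}\label{signs}
Fix $M>0$, and let $\mathcal M$ consist of all $\mu$ with $|\mu|[0,1]\le M$ and $\|J|\mu|\|_2\le1$. Then (\ref{stab}) holds with $\bar\mu=|\mu|$ and suitable signs.
\end{lemma}
\begin{proof}
Write $\mu=\mu_+-\mu_-$, $a_\pm=\int t^{m+1}d\mu_\pm$ and $\delta=1-\|J\mu\|_2^2$. Changing the sign of $\mu$ if necessary, assume that $a_+\ge a_-$. By (\ref{kernel}),
$$1-\delta\le2Ma_+,\qquad\delta\ge\|J|\mu|\|_2^2-\|J\mu\|_2^2=4\langle J\mu_+,J\mu_-\rangle\ge c\,a_+a_-.$$
If $\delta\le1/2$, these inequalities give $a_-\le C\delta$. If $\delta>1/2$, the same bound holds because $a_-\le M$. Now $|X_m(t)|\le[W]_\theta t^{m+\theta}\le[W]_\theta t^{(m+1)\theta}$. By H\"older's inequality,
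$$|X_m(\mu-|\mu|)|\le2\int|X_m|d\mu_-\le2[W]_\theta M^{1-\theta}a_-^\theta\le C[W]_\theta\delta^\theta.\qedhere$$
\end{proof}

We now prove (I). If $\mu\in B^*$, then $|\mu|\in B^*$, because $\int|x|d|\mu|=\sup_{|y|\le|x|}\int y\,d\mu$. So Lemmas \ref{signs} and \ref{upper} apply to $\mathcal M=B^*/\sigma$, with $M=\|1\|/\sigma$ and $T=M\mathcal K_m$. With Lemma \ref{growth} they give
$$R(\sigma r)\le(\kappa_m+o(1))(aMr)^{\gamma_m}.$$
Letting $a\downarrow1$ proves (\ref{latbound}).

For (II), fix $N\ge3$. Let $\mu\ge0$ have mass $1/N$ on each of $I_2,\dots,I_{N-1}$ and no other mass. Moving mass to the right increases $J\mu$ pointwise, so
$$0\le J\mu\le J1\le J\big(\mu+\tfrac2N\delta_1\big).$$
Hence $\|J(\mu+u\delta_1)\|_2=\|J1\|_2=\sigma$ for some $0\le u\le2/N$. The measure $\mu+u\delta_1$ has mass at most one, so it lies in the dual ball of $\|\cdot\|_{\rm lat}$. Since $P_NJ\delta_1=0$, (F2) and (\ref{split}) give
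$$F(\lambda T_1)\ge(N-2)\psi_m\big(\lambda\sigma^{-1}N^{-1/\gamma_m}\big)\sim\Big(1-\frac2N\Big)\kappa_m\Big(\frac\lambda\sigma\Big)^{\gamma_m}.$$
Apply Lemma \ref{lower} and let $N\to\infty$. The bounds $\|x\|_1\le\|x\|_{\rm lat}\le\|x\|_\infty$ are immediate from the definition. In particular $\|1\|_{\rm lat}=1$, so the lower bound matches (\ref{latbound}).

\subsection{Proof of Theorem \ref{ri}}

In this subsection $\gamma=\gamma_{m+1}=2/(2m+5)$. If $g\ge0$ is nondecreasing, Chebyshev's integral inequality gives $Jg\ge\|g\|_1J1$. Hence
\begin{equation}\label{mass}
\|Jg^\uparrow\|_2\le1\quad\text{implies}\quad\|g\|_1\le M_0:=1/\|J1\|_2.
\end{equation}
For $g$ as in the definition of $\Theta_m$, we get $\int(1-t)g'\,dt\le M_0$. Since $\gamma<1/2$, H\"older's inequality shows that $\Theta_m<\infty$. Clearly $\Theta_m>0$.

In (\ref{G}), $g\in\mathcal G$ implies $g^\uparrow\in\mathcal G$, and so $\|Jg^\uparrow\|_2\le\sigma$. Thus $\|x\|\le\sigma\|x\|_{\rm ri}$, and (I) follows from (II). The main step towards (II) is the following estimate.

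\begin{lemma}\label{rearr}
For every $0<\theta<1/2$ there is an integrable random variable $L$ such that every $g\ge0$ with $\|Jg^\uparrow\|_2\le1$ satisfies $\|Jg\|_2\le1$ and
$$|X_m(g^\uparrow-g)|\le L\,(1-\|Jg\|_2^2)^\theta.$$
\end{lemma}
\begin{proof}
Put
$$G(t)=\int_t^1g^\uparrow,\qquad D(t)=\int_t^1(g^\uparrow-g),\qquad\delta=1-\|Jg\|_2^2.$$
Then $0\le D\le G$ and $D(0)=D(1)=0$. If $m=0$, then $Jg^\uparrow=G$ and $J(g^\uparrow-g)=D$. If $m\ge1$, these two functions are $J_{m-1}G$ and $J_{m-1}D$. In both cases $0\le Jg\le Jg^\uparrow$, and
\begin{equation}\label{deficit}
\delta\ge\|Jg^\uparrow\|_2^2-\|Jg\|_2^2\ge\langle Jg^\uparrow,J(g^\uparrow-g)\rangle.
\end{equation}

Suppose that $m\ge1$. We have $G(s)\ge(1-s)G(0)$ and $D\le G(0)$. So (\ref{deficit}) and (\ref{kernel}) for $K_{m-1}$ give
$$\delta\ge c\int_0^1s^mG(s)ds\int_0^1t^mD(t)dt\ge c\int_0^1t^mD(t)^2dt.$$
By integration by parts and the Cauchy--Schwarz inequality,
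$$|X_m(g^\uparrow-g)|=\Big|\int_0^1X_{m-1}D\,dt\Big|\le C\delta^{1/2}\Big(\int_0^1t^{-m}X_{m-1}(t)^2dt\Big)^{1/2}.$$
The last factor is integrable, since $\EE X_{m-1}(t)^2=ct^{2m-1}$. As $\delta\le1$, this settles the case $m\ge1$.

Now let $m=0$. If $\phi$ is absolutely continuous and $\phi(0)=\phi(1)=0$, then
\begin{equation}\label{interp}
\Big|\int_0^1W\phi'dt\Big|\le2[W]_\theta\|\phi\|_1^\theta\|\phi'\|_1^{1-\theta}.
\end{equation}
Indeed, $W_h(t)=h^{-1}\int_t^{t+h}W(\min\{s,1\})ds$ satisfies $|W-W_h|\le[W]_\theta h^\theta$ and $|W_h'|\le[W]_\theta h^{\theta-1}$. Integrate $W_h\phi'$ by parts and take $h=\|\phi\|_1/\|\phi'\|_1$.

By (\ref{deficit}) and (\ref{mass}), we have $\int GD\le\delta$ and $G\le\sqrt3$. For $j\ge-1$ let $\chi_j$ be the piecewise linear hat function with support $[2^{-j-1},2^{1-j}]$ and peak $\chi_j(2^{-j})=1$. Put $D_j=D\chi_j(G)$. Then $D=\sum_jD_j$ and $\|D_j\|_1\le2^{j+1}\delta$. Also,
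$$|D_j'|\le(g+5g^\uparrow)1_{\{G\le2^{1-j}\}}.$$
The set $\{G\le2^{1-j}\}$ is an interval $[t_j,1]$, on which both $g$ and $g^\uparrow$ have integral at most $2^{1-j}$. Hence $\|D_j'\|_1\le12\cdot2^{-j}$, and $D'=\sum_jD_j'$ in $L^1$. By (\ref{interp}),
$$|X_0(g^\uparrow-g)|=\Big|\int_0^1WD'dt\Big|\le C[W]_\theta\delta^\theta\sum_{j\ge-1}2^{-j(1-2\theta)}.$$
The series converges because $\theta<1/2$.
\end{proof}

Let $T=\{Jg:g\ge0\text{ nondecreasing},\ \|Jg\|_2\le1\}$. The norm $\|X_m\|_{\rm ri}$ is the supremum of $X_m(h)$ over all $h\in L^1$ with $\|J|h|^\uparrow\|_2\le1$. For such $h$ we have $\|Jh\|_2\le\|J|h|\|_2\le1$. By (\ref{mass}) and Lemmas \ref{signs} and \ref{rearr}, condition (\ref{stab}) holds with $\bar h=|h|^\uparrow$. Lemma \ref{upper} therefore gives
\begin{equation}\label{RT}
R(r)\le F(arT)+o(r^\gamma)\quad\text{for every }a>1.
\end{equation}

We next estimate $F(rT)$. Take each nondecreasing $g$ right continuous on $[0,1)$. Let $\nu=dg$ be its Stieltjes measure, and put
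$$\Sigma_N(g)=\frac1N\sum_{i=1}^{N-1}\big(N\nu(I_i)\big)^\gamma.$$
We have
\begin{equation}\label{step}
J_m1_{[u,1]}(s)=\frac{(1-s)^{m+1}-(u-s)_+^{m+1}}{(m+1)!}.
\end{equation}
So on each $I_i$ with $i<N$, the function $J_mg$ differs from $-J_{m+1}(\nu|_{I_i})$ by a polynomial of degree at most $m+1$. Its restriction to $I_N$ lies in an isometric copy of $\|g\|_1N^{-m-1/2}\mathcal C$, where
$$\mathcal C=\{Jg:g\ge0\text{ nondecreasing},\ \|g\|_1\le1\}\subset\mathcal K_m.$$

Let $\mathcal A$ be any family of nondecreasing functions $g\ge0$ with $\|g\|_1\le M$. For $i<N$ we have $\nu(I_i)\le MN$. The values $\lfloor r\nu(I_i)\rfloor$, $i<N$, therefore divide $\mathcal A$ into at most $(1+rMN)^N$ classes. To each class apply (F2), then (\ref{split}) with $m+1$ in place of $m$, and then the bound $\psi_{m+1}(u)\le\kappa_{m+1}u^\gamma$. Since $(m+3/2)\gamma=1-\gamma$, the result is
\begin{equation}\label{rec}
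F(rJ\mathcal A)\le\kappa_{m+1}r^\gamma\sup_{g\in\mathcal A}\Sigma_N(g)+F\big(rMN^{-m-1/2}\mathcal C\big)+C_{M,N}\log(2+r).
\end{equation}
For $M=1$ and $N=2$ this gives $F(r\mathcal C)\le Cr^\gamma+F(r\mathcal C/\sqrt2)$ when $r\ge1$. Iterating, we obtain $F(r\mathcal C)\le C(1+r^\gamma)$ for all $r\ge0$.

Suppose that $g\ge0$ is nondecreasing and $\|Jg\|_2\le1$. Let $\tilde g$ be the continuous function that vanishes on $I_1$ and has slope $N\nu(I_i)$ on $I_{i+1}$. Then $0\le\tilde g\le g$, so $\Sigma_N(g)=\int(\tilde g')^\gamma\le\Theta_m$. By (\ref{rec}) with $M=M_0$,
$$\limsup_{r\to\infty}r^{-\gamma}F(rT)\le\kappa_{m+1}\Theta_m+CN^{-(m+1/2)\gamma}.$$
Let $N\to\infty$, and then let $a\downarrow1$ in (\ref{RT}). This proves the upper bound in (II).

For the lower bound, fix $g$ as in the definition of $\Theta_m$, and put $M_i=g(i/N)-g((i-1)/N)$. Let $\nu\ge0$ be any measure on $(0,1]$ with $\nu(I_1)=0$ and $\nu(I_{i+1})\le M_i$ for $i<N$. Then $h(t)=\nu(0,t]$ satisfies $0\le h\le g$. So there is a constant $u\ge0$ with $\|J(h+u)\|_2=1$, and $J(h+u)$ belongs to the set $T_1$ of Lemma \ref{lower}. By (\ref{step}), it differs from $-J_{m+1}\nu$ by a polynomial of degree at most $m+1$. Thus (F2) and (\ref{split}) give
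$$F(\lambda T_1)\ge\sum_{i=1}^{N-1}\psi_{m+1}\big(\lambda M_iN^{-m-3/2}\big)=\big(\kappa_{m+1}\Sigma_N(g)+o(1)\big)\lambda^\gamma.$$
By Jensen's inequality, $\Sigma_N(g)\ge\int_0^{1-1/N}(g')^\gamma$. Apply Lemma \ref{lower}, let $N\to\infty$, and take the supremum over $g$. This completes the proof.

\subsection{Proof of Corollary \ref{Lp}}

Let $1/p+1/q=1$, and let $\sigma$ be the value in (\ref{R}) for $\|\cdot\|_p$. Define two norms by the formula (\ref{G}), using the families
$$\{g\ge0:\|g\|_q\le1+\varepsilon,\ \|Jg\|_2\le\sigma\},\qquad\{g\ge0:\|g\|_q\le1+\varepsilon,\ \|Jg^\uparrow\|_2\le\sigma\}.$$
The first is a lattice norm and the second is rearrangement invariant. Both families contain the nonnegative part of the unit ball of $L^q$. So both norms lie between $\|\cdot\|_p$ and $(1+\varepsilon)\|\cdot\|_p$, and both have the same $\sigma$ as $\|\cdot\|_p$. The upper bounds for $R$ follow from Theorems \ref{lattice} and \ref{ri}.

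For the lower bounds, choose a nondecreasing $g_0\ge0$ with $\|g_0\|_q\le1+\varepsilon/2$ and $\|Jg_0\|_2=\sigma$. This is possible because $|Jg|\le J|g|^\uparrow$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi^{(m+1)}|\le1$ and $|\phi^{(m+2)}|\le1$. For $e\in\{-1,1\}^N$ put
$$u_e(t)=\sum_{i=1}^Ne_i\phi^{(m+1)}(Nt-i+1),\quad\text{so that}\quad Ju_e(s)=(-N)^{-m-1}\sum_{i=1}^Ne_i\phi(Ns-i+1).$$
Let $\eta=\min\{\varepsilon/4,1/2\}$. For the first norm take $h_e=\eta(1+u_e)$ and $\gamma=\gamma_m$. For the second take $h_e(t)=\eta(t+u_e(t)/N)$, which is nondecreasing, and $\gamma=\gamma_{m+1}$.

In both cases $0\le h_e\le2\eta$, so $\|Jh_e\|_2\le\sigma$. Hence $\|J(h_e+a_eg_0)\|_2=\sigma$ for some $a_e\in[0,1]$, and $h_e+a_eg_0$ belongs to the corresponding family. The functions $Jh_e$ are the vertices of an $N$-dimensional cube with side $cN^{-1/\gamma}$. Apply both parts of (F2) to the projection whose kernel is spanned by $Jg_0$. With (F1), this gives
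$$F(\lambda T_1)\ge N\log\big(2\Phi(c\lambda N^{-1/\gamma})\big)-\log(1+\lambda).$$
Take $N=\lfloor\lambda^\gamma\rfloor$ and apply Lemma \ref{lower}.

\subsection{Proof of Theorem \ref{volumes}}

As in \cite{GV}, we approximate by simplices and sum over their faces. The external angles of these simplices do not factorize, but suitable averages of them do. The reason is that the two-sided exponential law is a mixture of normal laws and also has the lack of memory property. The latter property was used for integrated random walks by Vysotsky \cite{Vy}, and the cyclic shift in Step 1 is the classical one of fluctuation theory.

The formula gives $V_0=1$ when $n=1$. We therefore fix $n=k+1\ge2$.

\medskip\noindent\textit{Step 1: an exact factorization.}
Let $\rho(x)=2^{-1/2}e^{-\sqrt2|x|}$, a probability density with variance one. By the local limit theorem, $\rho^{*l}(0)\sim(2\pi l)^{-1/2}$. For a function $y$ on the cycle $\mathbb Z_N$ put $\nabla^2y_i=y_{i+1}-2y_i+y_{i-1}$. We consider $y$ modulo constants. The reference measure is Lebesgue measure on the differences from one fixed coordinate, and it does not depend on which coordinate is fixed. Give $y$ the density
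\begin{equation}\label{model}
Z_N^{-1}\prod_{i\in\mathbb Z_N}\rho(\nabla^2y_i),\qquad Z_N=\frac{\rho^{*N}(0)}N.
\end{equation}
To check the value of $Z_N$, note that $\sum_i\nabla^2y_i=0$. Also, when $y_0=0$, the map $(y_i)_{0<i<N}\mapsto(\nabla^2y_i)_{0<i<N}$ has determinant $\pm N$. The law (\ref{model}) is invariant under cyclic shifts, so the maximum of $y$ is at a given site with probability $1/N$.

Let $S=\{i_1,\dots,i_n\}\subset\mathbb Z_N$ be listed in cyclic order, with gaps $l_j=i_{j+1}-i_j$ summing to $N$. Let $q(S)$ be the integral of (\ref{model}) over $y_i<0$, $i\notin S$, with $y=0$ on $S$. For $u,v\le0$ we have $\rho(u+v)=\rho(u)\rho(v)/\rho(0)$. So on the domain of integration,
$$\prod_{j=1}^n\rho(y_{i_j-1}+y_{i_j+1})=\prod_{j=1}^n\rho(y_{i_j+1}+y_{i_{j+1}-1}).$$
This identity closes each arc from $i_j$ to $i_{j+1}$ into a separate cycle of length $l_j$, whose maximum is at the point of gluing. Therefore
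\begin{equation}\label{factor}
q(S)=\frac1{Z_N}\prod_{j=1}^n\frac{Z_{l_j}}{l_j}=\frac1{Z_N}\prod_{j=1}^n\frac{\rho^{*l_j}(0)}{l_j^2}.
\end{equation}

\medskip\noindent\textit{Step 2: random Gaussian simplices.}
We have $\rho(x)=\int_0^\infty(2\pi s)^{-1/2}e^{-x^2/(2s)}e^{-s}ds$. Hence (\ref{model}) can be generated in two stages. First choose $s=(s_1,\dots,s_N)$ with density
$$h(s)=\frac{(2\pi|s|)^{-1/2}}{\rho^{*N}(0)}\le C\Big(\frac N{|s|}\Big)^{1/2},\qquad|s|=s_1+\dots+s_N,$$
relative to the product of standard exponential laws. Then let the $\nabla^2y_i$ be independent $N(0,s_i)$ variables, conditioned to have sum zero.

Given $s$, the Gaussian variables $y_i-y_0$ are the vertices of a simplex $\mathcal P_s$ in the Hilbert space that they span. Let $q_s(S)$ be defined like $q(S)$, but from the conditional density of $y$. Then $\EE q_s(S)=q(S)$. Let $\Delta_s(S)$ be the determinant of the conditional covariance matrix of $(y_{i_j}-y_{i_n})_{j\le k}$.

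The face of $\mathcal P_s$ indexed by $S$ has volume $\Delta_s(S)^{1/2}/k!$. Its external angle is the probability that $y$ is maximal on $S$, given $s$ and given that $y$ is constant on $S$. This probability equals $(2\pi)^{k/2}\Delta_s(S)^{1/2}q_s(S)$. The intrinsic volume $V_k$ of a polytope is the sum, over its $k$-faces, of volume times external angle \cite[Section 4.2]{Sc}. So
\begin{equation}\label{faces}
V_k(\mathcal P_s)=\frac{(2\pi)^{k/2}}{k!}\sum_{|S|=n}\Delta_s(S)q_s(S).
\end{equation}

Let $e_j$ be the function on the cycle that is linear between consecutive points of $S$, equals one at $i_j$, and vanishes on the rest of $S$. Summation by parts gives
$$d_j:=\sum_ie_j(i)\nabla^2y_i=\frac{y_{i_{j+1}}-y_{i_j}}{l_j}-\frac{y_{i_j}-y_{i_{j-1}}}{l_{j-1}}.$$
By the matrix-tree theorem for a cycle with conductances $1/l_j$, the map $(y_{i_j}-y_{i_n})_{j\le k}\mapsto(d_j)_{j\le k}$ has determinant $\pm N/\prod_jl_j$.

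Before conditioning on the sum, the $n$ linear forms that define the $d_j$ have covariance matrix
$$H_s=\Big(\sum_is_ie_j(i)e_{j'}(i)\Big)_{j,j'\le n}.$$
Since $\sum_je_j=1$, their sum is the variable on which we condition, and it has variance $|s|$. So the conditional covariance matrix of $(d_j)_{j\le k}$ has determinant $\det H_s/|s|$. Consequently,
\begin{equation}\label{Delta}
\Delta_s(S)=\frac{\det H_s}{N^2|s|}\prod_{j=1}^nl_j^2.
\end{equation}

\medskip\noindent\textit{Step 3: passage to the limit.}
Let
$$\Omega_N=\Big\{s:\max_{j\le N}|s_1+\dots+s_j-j|\le N^{2/3}\Big\}.$$
Under the product exponential law, Bernstein's inequality bounds the probability of $\Omega_N^c$ by $Ce^{-cN^{1/3}}$. The density $h$ is bounded in $L^2$ uniformly in $N$, so $\PP(\Omega_N)\to1$.

As quadratic forms, $H_s\ge{\rm diag}(s_{i_1},\dots,s_{i_n})$. With (\ref{Delta}), this gives
$$h(s)q_s(S)\le h(s)\Delta_s(S)^{-1/2}\le CN^{3/2}\prod_{i\in S}s_i^{-1/2}.$$
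H\"older's inequality with exponents $3/2$ and $3$ now yields $\EE[q_s(S);\Omega_N^c]\le Ce^{-cN^{1/3}}$. On the other hand, $q(S)\ge cN^{-5n/2}$ by (\ref{factor}). Thus, uniformly in $S$,
\begin{equation}\label{good}
\EE[q_s(S);\Omega_N]=(1+o(1))q(S).
\end{equation}

For $x\in\mathbb R^n$ let $H(x)$ be the symmetric matrix of the quadratic form
$$\frac13\sum_{j=1}^nx_j(z_j^2+z_jz_{j+1}+z_{j+1}^2),\qquad z_{n+1}=z_1.$$
Then $H(l)$ is the Gram matrix of the $e_j$ on the continuous circle of length $N$. Each product $e_je_{j'}$ is bounded by one and has total variation at most four. Summation by parts shows that $H_s/N=H(l/N)+O(N^{-1/3})$ entrywise, uniformly in $S$ and in $s\in\Omega_N$.

A set $S$ with a marked point is determined by that point and the sequence of gaps. So $\sum_S$ may be replaced by $(N/n)\sum_l$, where $l$ runs over the compositions of $N$ into $n$ positive parts. Combining (\ref{factor})--(\ref{good}) with $Z_N\sim(2\pi)^{-1/2}N^{-3/2}$, we obtain
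$$\EE[V_k(\mathcal P_s);\Omega_N]=\frac{(2\pi)^{n/2}}{n!}N^{n-1/2}\sum_l\big(\det H(l/N)+o(1)\big)\prod_{j=1}^n\rho^{*l_j}(0),$$
where the $o(1)$ is uniform in $l$. Since $\rho^{*l}(0)\le Cl^{-1/2}$, the terms with $\min_jl_j\le\varepsilon N$ contribute at most $C\varepsilon^{1/2}N^{3k/2}$. The remaining terms form a Riemann sum. Hence
\begin{equation}\label{limit}
N^{-3k/2}\EE[V_k(\mathcal P_s);\Omega_N]\to\frac1{n!}\int\frac{\det H(x)}{\sqrt{x_1\cdots x_n}}\,dx_1\cdots dx_{n-1},
\end{equation}
where the integral is over $x_j>0$ with $\sum_jx_j=1$.

We claim that the left side of (\ref{limit}) tends to $V_k(\mathcal P)$. Given $s$, put $\tau_i=(s_1+\dots+s_i)/|s|$. The conditional law of $y$ is realized by
$$y_{i+1}-y_i=|s|^{1/2}\Big(B(\tau_i)-\frac1N\sum_{j=1}^NB(\tau_j)\Big).$$
Along any sequence of points $s\in\Omega_N$, the process $N^{-3/2}(y_{\lfloor Nt\rfloor}-y_0)$ converges uniformly to $Y(t)$, and it is bounded by $C\|B\|_\infty$. Apply this to $k$ independent copies of $B$. Formula (\ref{Tsi}) and dominated convergence then give $N^{-3k/2}V_k(\mathcal P_s)\to V_k(\mathcal P)$ uniformly on $\Omega_N$. This proves the claim.

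\medskip\noindent\textit{Step 4: the integral.}
Let $\eta_1,\dots,\eta_n$ be independent with density $(\pi x)^{-1/2}e^{-x}$ on $(0,\infty)$. Then $\EE\eta_j=1/2$ and $\EE\eta_j^2=3/4$. Since $\det H$ is homogeneous of degree $n$, the integral in (\ref{limit}) equals $\pi^{n/2}\,\EE\det H(\eta)/\Gamma(3n/2)$. It remains to show that
\begin{equation}\label{det}
\EE\det H(\eta)=\frac{5^n-(-1)^n}{12^n}.
\end{equation}
For $n=2$ this follows from $\det H(x)=(x_1+x_2)^2/12$.

Let $n\ge3$. The matrix $H(x)$ has diagonal entries $(x_{j-1}+x_j)/3$, and entries $x_j/6$ in positions $(j,j+1)$ and $(j+1,j)$, with indices modulo $n$. Expand the determinant over permutations. The two full rotations contribute $-2(-1/12)^n$ to the expectation. Every other contributing permutation consists of fixed points and transpositions of neighbours.

Regard $x_j$ as attached to the edge $(j,j+1)$. Expanding the diagonal entries lets each fixed point choose one of its two edges. In a transposition, both vertices choose the edge between them. Collect the terms that have the same choices. An edge chosen by zero, one or two vertices then has weight
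$$1,\qquad\frac{x_j}3,\qquad\frac{x_j^2}9-\frac{x_j^2}{36}=\frac{x_j^2}{12},$$
respectively. At $x=\eta$ these weights have expectations $1$, $1/6$ and $1/16$. The sum over all choices is therefore
$${\rm tr}\begin{pmatrix}1/6&1/16\\1&1/6\end{pmatrix}^n=\Big(\frac5{12}\Big)^n+\Big(-\frac1{12}\Big)^n.$$
Adding the two rotations gives (\ref{det}), and the theorem follows.

\subsection{Proof of Corollary \ref{constants}}

For $a>0$, Stirling's formula gives
\begin{equation}\label{series}
\log\sum_{k\ge0}\frac{z^k}{k!\,\Gamma(ak+1)}\sim(1+a)(a^{-a}z)^{1/(1+a)},\qquad z\to\infty.
\end{equation}
The same holds if the terms are multiplied by factors lying between two fixed powers of $k+2$.

The set $\mathcal K_0$ is the body in (\ref{GV}). By (F3), we may apply (\ref{series}) with $a=1/2$ and $z=r/\sqrt2$. This gives $\kappa_0=3/2$.

For $m=1$, the functions $b_t$ and $J_1\delta_t$ differ by a polynomial of degree at most one. So $P_1\mathcal P$ and $P_1\mathcal K_1$ have the same closure, and $F(r\mathcal P)=\psi_1(r)+O(\log r)$ by (F2). By Theorem \ref{volumes}, we may apply (\ref{series}) with $a=3/2$ and $z=5r/(12\sqrt2)$. This gives
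$$\kappa_1=\frac52\Big(\frac5{18\sqrt3}\Big)^{2/5}=\frac52\Big(\frac{25}{972}\Big)^{1/5}.$$

To compute $\Theta_0$, put
$$A=\int_0^1\frac{du}{\sqrt{1-u^4}}=\frac{\Gamma(1/4)^2}{4\sqrt{2\pi}},\qquad b=\int_0^1\frac{u^2du}{\sqrt{1-u^4}}.$$
Define a decreasing function $v:[0,1]\to[0,1]$ by $bt=\int_{v(t)}^1u^2(1-u^4)^{-1/2}du$. Then $v(0)=1$, $v'(0)=0$ and $v(1)=0$. Differentiation and a change of variables give
$$v''=-2b^2v^{-5},\qquad(v^3)''=-6b^2v,\qquad\int_0^1v^{-2}dt=\frac Ab,\qquad\int_0^1v^2dt=\frac A{3b}.$$
Let $g$ be as in the definition of $\Theta_0$, and put $G(t)=\int_t^1g$, so that $\|G\|_2\le1$. Two integrations by parts give
$$\int_0^1g'v^3dt=-g(0)+6b^2\int_0^1Gv\,dt\le6b^2\|v\|_2.$$
By H\"older's inequality,
$$\int_0^1(g')^{2/5}dt\le\Big(\int_0^1g'v^3dt\Big)^{2/5}\Big(\int_0^1v^{-2}dt\Big)^{3/5}\le(12A^4)^{1/5}.$$
Conversely, the functions $g_j=\min\{-v'/\|v\|_2,\,j\}$ are admissible, and as $j\to\infty$,
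$$\int_0^1(g_j')^{2/5}dt\to\Big(\frac{2b^2}{\|v\|_2}\Big)^{2/5}\frac Ab=(12A^4)^{1/5}.$$
Thus $\Theta_0=(12A^4)^{1/5}$ and $\kappa_1\Theta_0=\frac52(5A^2/9)^{2/5}$, which is the stated value. The last assertion of the corollary is Theorem \ref{ri} with $m=0$.

\end{document}
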